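# A SUPERPOSITION THEOREM FOR LIPSCHITZ SEMIALGEBRAIC FUNCTIONS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Quasidifferential calculus [2] works on formulas: a function must first be presented as a composition of simple pieces. Demyanov, Gamidov and Sivelina [1] used it to minimize smooth compositions of finite maxima. Such functions have piecewise linear directional derivatives, so the class omits the Euclidean norm, the largest eigenvalue and many distance functions. We determine what can be added to reach every Lipschitz semialgebraic function on a compact set.

For rational $a\in(0,1]$ consider the min-type function

$$\Psi_a(r,s,t)=\begin{cases}\min\{r,\ s,\ t,\ r(s/t)^a\}&\text{if } r,s,t>0,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

We prove that every Lipschitz semialgebraic function on a compact set has the form

$$f(x)=(h,w),\qquad w=\Psi(Aw+Bx+b),\tag{2}$$

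where $\Psi$ applies functions (1) to successive triples of coordinates and the equation for $w$ is a contraction.

The representation is universal. Consider the 1-Lipschitz functions $[-1,1]^n\to[-1,1]$ that satisfy a polynomial equation of degree at most $d$. A single system (2) serves for all of them, and only the vector $b$, which stays bounded, depends on $f$ (Theorem 2). They can therefore all be evaluated by one iteration, whose sensitivity to errors depends only on $n$ and $d$. The proof gives no estimate of the size of the system.

Three variables are necessary: smooth functions together with locally Lipschitz quasidifferentiable functions of two variables do not suffice. Nor can a finite list of Lipschitz semialgebraic functions replace the family (1) for all degrees at once (Theorem 3).

Kolmogorov's superposition theorem [3] uses merely continuous ingredients, and its analogue for smooth functions fails [4]. For piecewise affine functions, the counterpart of (2) is Griewank's abs-normal form [5]. Contractive systems of this shape are also used in learning [6]. Lattice combinations of polynomials do not even give all continuous piecewise polynomial functions [7].

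Our main tool is a version of the preparation theorem of Parusiński [8], Lion and Rolin [9] and Miller [10] in which the centers are Lipschitz. Lipschitz centers were used in the $p$-adic setting in [11], and non-archimedean fields were applied to real Lipschitz geometry in [12]. To our knowledge, Theorems 1–3 are new.

## 2. THE SMOOTH CASE

Let $\|\cdot\|$ denote the maximum norm on $E_n=\mathbb R^n$ and the corresponding matrix norm. Put $Q_n=[-1,1]^n$ and $t_+=\max\{t,0\}$. A *Nash function* is an analytic semialgebraic function. Standard facts of semialgebraic geometry can be found in [13].

The function $\Psi_a$ is continuous and positively homogeneous, and $\Psi_1(t,t,t)=t_+$. Where $\mu=r(s/t)^a$ is the smallest term in (1), its partial derivatives $\mu/r$, $a\mu/s$, $-a\mu/t$ have modulus at most 1. Hence $\Psi_a$ is 3-Lipschitz.

A *normal form* is a system (2) in which

$$\Psi=\Psi_{a_1}\times\dots\times\Psi_{a_m}:E_{3m}\to E_m,\qquad \|A\|<1/6 .$$

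Its right-hand side is a contraction in $w$ with factor $1/2$. It therefore defines a Lipschitz semialgebraic function on the whole space. Let $\mathcal N$ be the class of functions so defined.

We shall also obtain a representation without equations. If $U$ is Nash near $Q_p$, define its *perspective* by

$$\hat U(z,t)=\tau U(z/\tau),\qquad \tau=\max\{|t|,\|z\|\},\qquad \hat U(0,0)=0 .$$

This function is positively homogeneous and Lipschitz. Let $\mathcal S$ be the class of finite superpositions of affine functions, functions $\Psi_a$ and perspectives.

Let $\mathcal K$ be a class of Lipschitz semialgebraic functions, each defined on a whole space $E_p$. Call it *admissible* if:

- **(A1)** it contains the affine functions and all $\Psi_a$;
- **(A2)** it is closed under superposition;
- **(A3)** for each $u\in\mathcal K$ there is $\tilde u\in\mathcal K$ with $\tilde u(z,t)=t\,u(z/t)$ for $t>0$;
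- **(A4)** a function that is Nash near a point coincides near that point with a member of $\mathcal K$.

Such a class contains max and min. By (A4) and scaling, it also realizes multiplication on any bounded set.

**Lemma 1.** *The classes $\mathcal S$ and $\mathcal N$ are admissible.*

*Proof.* In both classes (A3) follows by multiplying every constant term by $t$, since all nonlinear ingredients are positively homogeneous. For $\mathcal S$, (A1) and (A2) hold by definition. For (A4), rescale a small cube to $Q_p$ and put $t=1$ in the perspective.

For $\mathcal N$, (A1) follows from $\ell=\ell_+-(-\ell)_+$. To prove (A2), write the systems of the inner functions side by side, with joint unknown $w$. The outer system becomes $w'=\Psi(A'w'+Dw+b')$. For $\delta>0$ the vector $w''=\delta w'$ satisfies

$$w''=\Psi(A'w''+\delta Dw+\delta b').$$

If $\delta$ is small, the combined matrix has norm less than $1/6$.

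It remains to prove (A4) for $\mathcal N$. We may assume that $U$ is Nash near $0$ and $U(0)=0$. By the Artin–Mazur theorem [13, Chapter 8], $U$ is a component of the local solution $w(z)$ of a polynomial system $P(z,w)=0$, where $w(0)=0$ and $\partial P/\partial w$ is invertible at the origin. Multiplying by the inverse matrix gives

$$w=Dz+q(z,w),$$

where $q$ has no terms of degree less than 2.

Introduce a new unknown for each monomial of degree between 2 and $\deg q$, and express it as a lower monomial times a variable. This reduces matters to the case where the components of $q$ are quadratic forms. They are then linear combinations of squares $\ell_j(z,w)^2$ of linear forms.

Put $v_j^\pm=((\pm\ell_j)_+)^2$. Then $w$, and hence each $\ell_j$, is a fixed linear function of $(z,v)$. As long as all $|\ell_j|\le\delta$, we have

$$v_j^\pm=\Psi_1(\pm\delta\ell_j,\ \pm\delta\ell_j,\ \delta^2).$$

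For small $\delta$ this system is a normal form. For $z$ near $0$ its unique solution is the vector $v$ just defined. Since $U$ is linear in $(z,v)$, (A4) follows. ∎

## 3. THE CASE OF A GENERIC POINT

Let $z=(c,x)\in E_k\times E_n$ and $N=k+n$. We regard $c$ as a parameter. The words *Lipschitz in $x$* will always refer to a constant independent of $c$. The fiber of a set $S$ over $c$ is denoted by $S_c$.

We use the Lipschitz cell decomposition of Kurdyka [14] and Pawłucki [15] in the following form.

**(L)** *Every semialgebraic subset of $E_k\times E_n$ is a finite union of sets which, after a permutation of the $x$-coordinates, have the form*

$$\{(c,x')\in S',\ x_n=\theta(c,x')\}\quad\text{or}\quad\{(c,x')\in S',\ \theta_1(c,x')<x_n<\theta_2(c,x')\}.$$

*Here $S'$ and the functions $\theta$, $\theta_1<\theta_2$ are semialgebraic. The functions are Lipschitz in $x'$, except that $\theta_1\equiv-\infty$ and $\theta_2\equiv+\infty$ are allowed.*

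Without parameters this holds over every real closed field, with a constant depending only on $n$. The version with parameters follows by the usual compactness argument.

Finite bounding functions extend to the whole space by the formula $\inf_{v\in S'_c}\{\theta(c,v)+L\|x'-v\|\}$, with the value 0 if $S'_c$ is empty. Induction on $n$ then shows that a semialgebraic set with nowhere dense fibers is covered by finitely many graphs $x_j=\theta$. Here each $\theta$ is a semialgebraic function of the remaining coordinates and is Lipschitz in $x$.

A *generic point* is a point $\zeta=(\gamma,\xi)$, $\|\zeta\|\le1$, over an ordered extension of $\mathbb R$, whose coordinates are algebraically independent over $\mathbb R$. Fix such a point, and let $R$ be the real closure of $\mathbb R(\zeta)$. Semialgebraic sets, functions and inequalities extend to $R$ by the Tarski–Seidenberg principle.

For $r,s\in R$ write $r\lesssim s$ if $|r|\le K|s|$ for some real $K$. An element $r\lesssim1$ is called *bounded*. It differs by an infinitesimal from a unique real number $\operatorname{st}r$. A *radical* is a positive element of $R$ with a positive integer power in $\mathbb R(\zeta)$.

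**Lemma 2.** *Every nonzero element of $R$ equals $\rho_0U(\rho_1,\dots,\rho_p)$, where the $\rho_i$ are radicals, $\rho_1,\dots,\rho_p$ are bounded, and $U$ is Nash and nonzero near $(\operatorname{st}\rho_1,\dots,\operatorname{st}\rho_p)$.*

*Proof.* Let $G$ be the group of radicals. Let $\mathcal A$ be the ring of all values $U(\rho_1,\dots,\rho_p)$ as above, with $U$ now allowed to vanish. It is a local ring whose units are the elements with $\operatorname{st}\ne0$. Its positive units have roots of all orders in $\mathcal A$. By the implicit function theorem, $\mathcal A$ is henselian.

Call a field $F$, $\mathbb R(\zeta)\subset F\subset R$, *good* if $F\setminus\{0\}\subset G\mathcal A^\times$. The field $\mathbb R(\zeta)$ is good, so Zorn's lemma gives a maximal good field $F$. Its bounded elements form a valuation ring $O\subset\mathcal A$ with residue field $\mathbb R$.

The inclusion extends to a local homomorphism from the henselization $O^h$ to $\mathcal A$. The ring $O^h$ is a valuation ring with the same value group as $O$ [16]. Thus each of its elements is an element of $O$ times a unit. It follows that the homomorphism is injective and that the fraction field of its image is good. By maximality, $O$ is henselian.

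Suppose that the value of some positive $r\in F$ is not divisible by a prime $l$, and put $s=r^{1/l}\in G\mathcal A^\times$. In a sum $\sum_{i<l}r_is^i$, $r_i\in F$, the nonzero terms have distinct values. A nonzero sum is therefore its largest term times a unit of $\mathcal A$. So $F(s)$ is good, a contradiction.

A henselian field with divisible value group and real closed residue field is real closed [17, Section 4.3]. Hence $F=R$. ∎

A *chart* is a bijection $z=X(y)$ of $E_N$ which, after reordering the $c$'s among themselves and the $x$'s among themselves, is given by

$$z_i=\theta_i(z_1,\dots,z_{i-1})\pm y_i,\qquad i\in1:N.\tag{3}$$

The *centers* $\theta_i$ must be semialgebraic, bounded in modulus by 1, and Lipschitz in $x$. The signs are chosen so that $\eta=X^{-1}(\zeta)$ is positive. Thus $0<\eta_i\le2$.

A *monomial* is a function $\mu(y)=Ky^\alpha$ on $\{y>0\}$, with real $K>0$ and $\alpha\in\mathbb Q^N$. A *box* is a set

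$$\{y>0\mid\nu_j(y)<1,\ j\in1:l\},\tag{4}$$

where the $\nu_j$ are monomials with $\nu_j(\eta)$ bounded and $\operatorname{st}\nu_j(\eta)<1$. Every box contains $\eta$, and finite intersections of boxes are boxes. If $\mu(\eta)$ is bounded, then $\mu$ is as close as we wish to $\operatorname{st}\mu(\eta)$ on a suitable box.

A function is *prepared* if on some box it equals

$$\mu_0\,U(\mu_1,\dots,\mu_p),\tag{5}$$

where the $\mu_j$ are monomials, $\mu_1(\eta),\dots,\mu_p(\eta)$ are bounded, and $U$ is Nash near their standard parts. It is *strictly prepared* if $U$ can be taken nonzero there.

Sums and products of prepared functions are prepared. For a sum, factor out whichever leading monomial is larger at $\eta$. The same computation shows that a sum of two strictly prepared functions $g_1,g_2$ is strictly prepared provided that

$$g_1(\eta)\lesssim g_1(\eta)+g_2(\eta).\tag{6}$$

Strictly prepared functions have constant sign on a box. They are closed under products, quotients and rational powers of the modulus.

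**Lemma 3.** *For finitely many semialgebraic functions $g$ on $E_N$, there is a chart in which each $g\circ X$ is strictly prepared or vanishes on a box.*

*Proof.* By Lemma 2, either $g=0$ or $g=\rho_0U(\rho_1,\dots,\rho_p)$ on a semialgebraic set containing $\zeta$, where the $\rho_i$ are now roots of rational functions. Since $\zeta$ is generic, this set can be taken to be defined by finitely many strict polynomial inequalities. It suffices to prepare strictly these polynomials and the numerators and denominators of the rational functions. So we may assume that all $g$ are nonzero polynomials.

We use induction on $N$, the case $N=0$ being trivial. If $n=0<k$, treat all the coordinates as $x$'s. Thus we may assume that $n\ge1$.

For each $j\in1:n$, let $z'$ denote the coordinates other than $x_j$. Factor each $g$ over the real closure of $\mathbb R(\zeta')$:

$$g=g_0(z')\prod_{l\in I_1}\big(x_j-\lambda_l(z')\big)\prod_{l\in I_2}\big((x_j-\lambda_l(z'))^2+\omega_l(z')^2\big).\tag{7}$$

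The functions $g_0,\lambda_l,\omega_l$ are semialgebraic. The identity holds for all $x_j$ and all $z'$ in a semialgebraic set $S_j$ containing $\zeta'$.

Let $Z$ be the union of the graphs $x_j=\lambda_l(z')$ over all $g$, all $l$ and *all directions* $j$. Its fibers are nowhere dense. Cover it by a nonempty finite family of graphs $x_j=\theta(z')$ that are $L$-Lipschitz in $x$. Choose the graph for which $|\xi_j-\theta(\zeta')|$ is least.

For this $j$ and each corresponding $\lambda_l$,

$$|\xi_j-\theta(\zeta')|\le(L+1)\,|\xi_j-\lambda_l(\zeta')|.\tag{8}$$

Indeed, replacing $\xi_j$ by $\lambda_l(\zeta')$ moves $\zeta$ to a point of $Z$, and hence of some graph $x_i=\tilde\theta$ in the family. The function $x_i-\tilde\theta$ is $(L+1)$-Lipschitz in $x$ and vanishes at that point. Its modulus at $\zeta$ is at least the left-hand side of (8).

Truncate $\theta$ to $[-1,1]$, which preserves (8). Apply the induction hypothesis to all the functions $g_0$, $\theta-\lambda_l$, $\omega_l$ for this $j$, and to the indicator function of $S_j$. Complete the resulting chart by $x_j=\theta(z')\pm y_N$.

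Then (7) holds on a box, and

$$x_j-\lambda_l=\pm y_N+(\theta-\lambda_l)$$

is strictly prepared by (6) and (8). Condition (6) is automatic for sums of squares. Thus every factor in (7) is strictly prepared. ∎

**Lemma 4.** *A prepared function that is bounded on a box has a representation (5) with $\mu_0=1$.*

*Proof.* Let $\Lambda$ be the subspace of all $\alpha\in\mathbb Q^N$ with $1\lesssim\eta^\alpha\lesssim1$, and let $\Gamma$ be a complement. Order $\Gamma$ by declaring $\alpha$ positive when $\eta^\alpha$ is infinitesimal.

We use the following form of Perron's lemma [18]: in a finite-dimensional totally ordered rational vector space, any finitely many positive elements are nonnegative integer combinations of some basis of positive elements.

Let $u$ be a tuple of monomials whose exponents form a basis of $\Lambda$, and put $u^0=\operatorname{st}u(\eta)$. Perron's lemma gives monomials $\tau$, infinitesimal at $\eta$ and with exponents forming a basis of $\Gamma$, such that our function equals

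$$\tau^\alpha W(u,\tau),\qquad W=\sum_\beta W_\beta(u)\tau^\beta,$$

on a box. Here $W$ is Nash near $(u^0,0)$, and we may assume that $W\not\equiv0$.

By Dickson's lemma, the set $\{\beta\mid W_\beta\not\equiv0\}$ has finitely many componentwise minimal elements $\beta^0,\dots,\beta^l$. Number them so that $\tau^{\beta^0}$ is largest at $\eta$. Apply Perron's lemma again, to the $\tau_i$ and the ratios $\tau^{\beta^j-\beta^0}$, $j\ge1$.

In the new coordinates $\tau'$, every term of $W$ is divisible by $\tau^{\beta^0}$, and only the term $\beta^0$ has a quotient independent of $\tau'$. Our function therefore equals

$$\nu(\tau')\,W'(u,\tau'),$$

where $\nu$ is a monomial, $W'$ is Nash near $(u^0,0)$, and $W'(u,0)\not\equiv0$.

Choose a real $u^1$ with $W'(u^1,0)\ne0$. If $u^1$ is close enough to $u^0$, the point of $R^N$ with coordinates $(u^1,\tau'(\eta))$ lies in a box on which this formula holds and the function is bounded. Hence $\nu$ is bounded at $\eta$, and it can be included among the arguments of $U$ in (5). ∎

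**Lemma 5.** *Let $n\ge1$ and let $\mathcal K$ be admissible. Let $V$ be a set of bounded elements of $R$ that is closed under the functions of $\mathcal K$. Suppose that $V$ contains $\eta_{k+1},\dots,\eta_N$ and the values at $\gamma$ of all bounded semialgebraic functions. Then*

$$\min_{i>k}\eta_i\cdot U(\mu_1(\eta),\dots,\mu_p(\eta))\in V$$

*for all $U,\mu_1,\dots,\mu_p$ as in (5).*

*Proof.* For positive $t\in V$, put

$$V_t=\{\varphi\lesssim1\mid t\varphi\in V\}.$$

By (A3) this set is closed under $\mathcal K$. By (A4) it is closed under functions that are Nash near the standard parts of their arguments.

Each set $D=V_t$ obeys the following rule.

**(R)** *Let $r_1,r_2,r_3\in D$ be positive, let $a>0$ be rational, and suppose that $\mu=r_1(r_2/r_3)^a\lesssim r_1,r_2,r_3$. If $a\le1$ or $r_1=r_2$, then $\mu\in D$.*

For $a\le1$, multiply $r_3$ and then $r_1$ by positive real constants so that $r_2\le r_3$ and $\mu\le r_2$. Then $\mu=\Psi_a(r_1,r_2,r_3)$. For $r_1=r_2$, arrange that $r_2\le r_3$, take an integer $l\ge a$, and apply $\Psi_{a/l}(\cdot,r_2,r_3)$ to $r_1$ $l$ times.

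Let $t_1\ge\dots\ge t_n$ be $\eta_{k+1},\dots,\eta_N$ in decreasing order, and put $t_0=2$. We show by induction on $j$ that $V_{t_j}$ contains every bounded element

$$\varphi=\kappa\,t_0^{\alpha_0}\cdots t_j^{\alpha_j},\qquad \alpha_i\in\mathbb Q,\quad\sum\alpha_i=0,\tag{9}$$

where $\kappa>0$ is the value at $\gamma$ of a semialgebraic function. For $j=n$ this includes all the $\mu_i(\eta)$, and so proves the lemma. The case $j=0$ holds by assumption.

For the induction step, put $D=V_{t_{j-1}}$ and $v=t_j/t_{j-1}\in D$. Write $\varphi=\psi v^q$, where $\psi$ has the form (9) with $j-1$ in place of $j$, but need not be bounded. Every bounded rational power of $\psi$ lies in $D$. We must show that $v\varphi\in D$. There are four cases.

(a) If $q\ge0$ and $\psi$ is bounded, then $v\varphi=\psi\cdot v(v/1)^q$.

(b) If $q>0$ and $\psi$ is unbounded, then $\rho=\psi^{-1/q}\in D$, $v\lesssim\rho$, and $v\varphi=v(v/\rho)^q$.

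(c) If $q\le-1$, then $\rho=\psi^{-1/q}\lesssim v$ lies in $D$, and $v\varphi=\rho(\rho/v)^{-q-1}$.

(d) If $-1<q<0$, then $\psi$ is bounded and $v\varphi=\psi(v/1)^{1+q}\lesssim\psi,v,1$.

In each case (R) gives $v\varphi\in D$. Zero exponents require no operation, and (a) needs one further multiplication. ∎

## 4. THE GENERAL CASE

Let $C$ be a semialgebraic set. A *Lipschitz family* is a bounded semialgebraic function on $C\times Q_n$ that is Lipschitz in $x$. No continuity in $c$ is assumed.

**Theorem 1.** *Let $\mathcal K$ be admissible. For every Lipschitz family $f$ there are $u\in\mathcal K$ and a bounded semialgebraic map $e$ on $C$ such that*

$$f(c,x)=u(e(c),x)\qquad\forall c\in C,\ x\in Q_n.\tag{10}$$

*Proof.* Call the functions on the right of (10) *representable*. They are Lipschitz families, and they are closed under the functions of $\mathcal K$.

We use induction on $n$ and, for fixed $n$, on $\dim C$. For $n=0$ take $e=f$. By scaling, the induction hypothesis applies on cubes of any size.

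Representations over finitely many disjoint parameter sets can be combined by multiplying them by the indicator functions of these sets and adding. By cell decomposition we may therefore assume that $C=(0,1)^k$.

*Step 1: at every generic point $\zeta$ of $C\times Q_n$, the function $f$ agrees with a representable function.*

Let $V$ be the set of values at $\zeta$ of representable functions. Extend $f$ to $E_N$ by projecting $x$ onto $Q_n$, and by zero for $c\notin C$. Choose a chart for $f$ by Lemma 3 and put $F=f\circ X$.

The coordinates $y_1,\dots,y_k$ depend only on $c$. The function $F$ is bounded, and uniformly Lipschitz in the other coordinates. Each center in (3) involves at most $n-1$ of the $x$'s. By induction, $y_{k+1},\dots,y_N$ are therefore representable functions of $(c,x)$. Thus $V$ satisfies the assumptions of Lemma 5.

If $F$ vanishes on a box, there is nothing to prove. Otherwise $F$ has the form (5) on a box $\Pi$ given by (4). Shrink $\Pi$ so that $(\mu_1,\dots,\mu_p)(\Pi)$ is bounded and $U$ is Nash and nonzero near its closure.

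Among $y_{k+1},\dots,y_N$, let $t$ be the coordinate that is smallest at $\eta$. Write $y=(y',t)$ and $\eta=(\eta',t^*)$. We shall find a function $\sigma(y')$, either zero or a monomial, such that

$$0\le\sigma(y')<t\ \text{ on a box},\qquad F(y',\sigma(y'))\ \text{ is prepared}.\tag{11}$$

Suppose first that no $\nu_j$ in (4) has a negative exponent of $t$. Then $\Pi$ is preserved when $t$ decreases. The monomials $\mu_0,\dots,\mu_p$ are all bounded on $\Pi$, so their exponents of $t$ are nonnegative. Letting $t\to0$ in (5) proves (11) with $\sigma=0$.

Otherwise choose a real $\lambda<1$ greater than every $\operatorname{st}\nu_j(\eta)$. For each $\nu_j$ with a negative exponent of $t$, solve $\nu_j(y',t)=\lambda$ for $t$. Among the resulting monomials, let $\sigma$ be the largest at $\eta'$.

Then $\sigma(y')<t$ on the box where all $\nu_j<\lambda$. Moreover,

$$\nu_j(\eta',\sigma(\eta'))\le\lambda\qquad\forall j.$$

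For negative exponents of $t$ this follows from the choice of $\sigma$, and for the others from $\sigma(\eta')<t^*$. The condition $(y',\sigma(y'))\in\Pi$ therefore defines a box. On it we may substitute $t=\sigma(y')$ in (5). The new arguments of $U$ have standard parts in the closure chosen above, where $U$ is Nash. This proves (11).

The quotient

$$\frac{F(y',t)-F(y',\sigma(y'))}{t}$$

is prepared. It is bounded on a box because $F$ is Lipschitz in $t$. Lemmas 4 and 5 give

$$F(\eta)-F(\eta',\sigma(\eta'))\in V.\tag{12}$$

For $y'>0$, let $\tilde\sigma(y')$ be the minimum of $\sigma(y')$, the number 2, and the $n-1$ coordinates $y_i$, $i>k$, that occur in $y'$. Put $\tilde\sigma=0$ elsewhere. Where a monomial $\sigma$ attains this minimum,

$$|\partial\sigma/\partial y_i|=|\alpha_i|\sigma/y_i\le|\alpha_i|,\qquad i>k,$$

the $\alpha_i$ being its exponents.

So $F(y',\tilde\sigma(y'))$ is a Lipschitz family in $n-1$ variables, with parameters $y_1,\dots,y_k$. By induction, its value at $\eta'$ lies in $V$. The choice of $t$ gives $\tilde\sigma(\eta')=\sigma(\eta')$. Together with (12), this shows that $f(\zeta)\in V$.

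*Step 2: finitely many representable functions suffice.*

We claim that there are representable $f_1,\dots,f_l$ such that the sets $S^j=\{f=f_j\}$ cover $C\times Q_n$ up to a nowhere dense set.

Suppose not. Consider the sets $\{f\ne g\}$, with $g$ representable, and $\{P\ne0\}$, with $P$ a nonzero polynomial. They have the finite intersection property in $C\times Q_n$. Hence they have a common point over an ultrapower of $\mathbb R$. This point is generic, contrary to Step 1.

The uncovered set has nowhere dense fibers, except over a semialgebraic set of parameters of dimension less than $k$. Those parameters are dealt with by induction on $\dim C$. For each remaining $c$, the closed sets $S^j_c$ cover $Q_n$.

*Step 3: gluing.*

For every nonempty semialgebraic $S\subset C\times Q_n$ there is a representable $\delta_S$ such that

$$\delta_S=0\ \text{ on }S,\qquad\delta_S(c,x)\ge\min\{1,\operatorname{dist}(x,S_c)\}.\tag{13}$$

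Here the distance to the empty set is $+\infty$.

By taking minima, it suffices to consider one cell from (L), with $\theta_1=\theta_2$ in the case of a graph. Extend its bounding functions with values in $[-1,1]$ and Lipschitz constant $L$. Then

$$\delta_S=(L+1)\min\{1,\operatorname{dist}(x',S'_c)\}+(\theta_1-x_n)_++(x_n-\theta_2)_+$$

satisfies (13). To see this, move $x'$ to a nearest point of the closure of $S'_c$, and then move $x_n$ between the bounds at that point. The truncated distance and $\theta_1,\theta_2$ are Lipschitz families in $n-1$ variables. Hence $\delta_S$ is representable.

Discard any empty $S^j$. Each $f-f_j$ is bounded, Lipschitz in $x$, and zero on $S^j$. Thus $|f-f_j|\le K\delta_{S^j}$ for some constant $K$. For all the parameters remaining after Step 2,

$$f=\min_j\,(f_j+K\delta_{S^j}),$$

and the right-hand side is representable. ∎

Let $\mathcal F(n,d)$ be the set of 1-Lipschitz functions $f:Q_n\to[-1,1]$ such that $P(x,f(x))\equiv0$ for some nonzero polynomial $P$ of degree at most $d$. After Lipschitz extension and scaling, every Lipschitz semialgebraic function on a compact subset of $E_n$ belongs to some $\mathcal F(n,d)$.

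**Theorem 2.** *Fix $n$ and $d$.*

*(a) There are rational numbers $a_1,\dots,a_m\in(0,1]$, matrices $A,B$ with $\|A\|<1/6$, a vector $h$ and a number $M$, all depending only on $n$ and $d$, with the following property. For every $f\in\mathcal F(n,d)$ there is a vector $b$, $\|b\|\le M$, such that (2) holds on $Q_n$.*

*(b) There is one finite superposition $u(e,x)$ of affine functions, functions $\Psi_a$ and perspectives of Nash functions such that every $f\in\mathcal F(n,d)$ equals $u(e,\cdot)$ on $Q_n$ for some $e$ with $\|e\|\le1$.*

*In particular, a function on a compact semialgebraic set has a normal form if and only if it is Lipschitz and semialgebraic.*

*Proof.* We first show that $\mathcal F(n,d)$ is a single Lipschitz family. Identify $P$ with its coefficient vector. Take a cylindrical decomposition of the space of triples $(P,x,v)$ adapted to the conditions $x\in Q_n$ and $P(x,v)=0$.

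Fix $P\ne0$. Over each open cell in $Q_n$, the zeros of $P$ form finitely many disjoint continuous sections. A continuous solution $f$ must follow one of them. Its graph is therefore the closure of the fiber over $P$ of some union of cells.

There are finitely many such unions. For each, the set of $P\ne0$ for which this closure is the graph of a 1-Lipschitz function $Q_n\to[-1,1]$ is semialgebraic. Take the disjoint union of these sets as $C$.

Now apply Theorem 1 to $\mathcal N$ and to $\mathcal S$. In the first case, absorb the terms containing $e(c)$ into $b$. In the second, rescale $e$. ∎

**Corollary.** *In the system of Theorem 2(a), let $x\in Q_n$, $w^0=0$ and*

$$\|w^{j+1}-\Psi(Aw^j+Bx+b)\|\le\varepsilon,\qquad j=0,1,\dots$$

*Then $|f(x)-(h,w^j)|\le M'(2^{-j}+\varepsilon)$, where $M'$ depends only on $n$ and $d$.*

*Proof.* The exact solution satisfies $\|w\|\le6\|Bx+b\|$. The contraction property gives $\|w^j-w\|\le2^{-j}\|w\|+2\varepsilon$. ∎

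## 5. THE CASE OF TWO VARIABLES

Let us consider germs of Lipschitz functions. A germ is *obtainable* from a given collection if it results from finitely many operations of the following two kinds:

- superposition;
- solution of a system $w=T(x,w)$ near a point where it holds, provided that the components of $T$ have already been obtained and $T$ is a uniform contraction in $w$ in some norm.

A *blow-up* of $f$ at $x^0$ is a locally uniform limit of functions

$$z\mapsto\frac{f(x^j+\delta_jz)-f(x^j)}{\delta_j},\qquad x^j\to x^0,\quad\delta_j\to+0.\tag{14}$$

Every sequence (14) has a convergent subsequence.

For $0\le\beta<1$, let $\mathcal H_\beta$ be the class of Lipschitz maps $F$, defined on a whole space, for which

$$\|F(z)-H(z)\|\le K(1+\|z\|)^\beta$$

with some constant $K$ and some positively homogeneous $H$. Necessarily $H(z)=\lim_{\lambda\to\infty}F(\lambda z)/\lambda$, so $H$ inherits the Lipschitz bounds of $F$. It follows that $\mathcal H_\beta$ is closed under composition. It contains all affine maps.

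Say that $f$ has *type $\beta$* at $x^0$ if all its blow-ups there belong to $\mathcal H_\beta$. Continuously differentiable functions have type 0.

**Lemma 6.**

*(a) Germs obtainable from germs of type $\beta$ have type $\beta$.*

*(b) A positively homogeneous Lipschitz function of type $\beta$ at all nonzero points also has type $\beta$ at the origin.*

*(c) Perspectives of Nash functions and $\Psi_1$ have type 0 everywhere. For $a<1$, the function $\Psi_a$ has type $a$ everywhere, but $\Psi_a(r,s,1)$ does not have type $\beta$ at the origin for any $\beta<a$.*

*Proof.* (a) After passing to a subsequence, a blow-up of a superposition is a superposition of blow-ups. Likewise, a blow-up $W$ of the solution of $w=T(x,w)$ satisfies $W(z)=\tilde T(z,W(z))$, where $\tilde T$ is a blow-up of $T$.

The homogeneous part $H$ of $\tilde T$ is a contraction in $w$ with the same factor $q<1$. Its fixed point $W_0(z)$ is positively homogeneous. In the norm of the contraction,

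$$(1-q)\|W(z)-W_0(z)\|\le\|(\tilde T-H)(z,W(z))\|\le K(1+\|z\|)^\beta .$$

(b) If $x^j/\delta_j$ has a bounded subsequence, the blow-up is a translate of the function minus a constant, and so lies in $\mathcal H_0$. Otherwise divide $x^j$ and $\delta_j$ by $\|x^j\|$. This does not change (14), and a subsequence gives a blow-up at a point of the unit sphere.

(c) By (a) and (b), the functions $t_+$, max, min and all perspectives of Nash functions have type 0. Put

$$G(r,s)=\min\{s_+,\ r_+s_+^a\},$$

and define $\hat G$ by the formula for a perspective. Then $\Psi_a(r,s,t)=\hat G(r',s',t_+)$, where $r',s'$ are $r,s$ truncated to $[0,t_+]$. By (a) and (b), it suffices to examine the blow-ups of $G$ along bounded sequences $(r_j,s_j)$. We pass to subsequences freely.

If $s_j/\delta_j$ is bounded, a translation of $z$ reduces matters to $s_j=0$. The blow-up is then zero for $z_2\le0$, and for $z_2>0$ it equals

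$$\min\{z_2,\lambda z_2^a\},\qquad\lambda=\lim\,(r_j)_+\delta_j^{a-1}\in[0,\infty].\tag{15}$$

It lies in $\mathcal H_a$ if $a<1$, and in $\mathcal H_0$ if $a=1$.

If $s_j/\delta_j\to-\infty$, the blow-up is zero.

Finally let $s_j/\delta_j\to+\infty$, so that $\delta_js_j^{a-1}\to0$. Consider balls of radius $O(\delta_j)$ about $(r_j,s_j)$. If $r_js_j^{a-1}\to\pm\infty$, then $G$ eventually equals $s$ or $0$ on these balls. If $r_js_j^{a-1}$ converges, the gradient of $rs^a$ converges uniformly on them to a constant. In both cases the blow-up is built from affine functions by max and min, so it lies in $\mathcal H_0$.

For the last assertion, note that $\Psi_a(r,s,1)=G(r,s)$ near the origin. Taking $r_j=\delta_j^{1-a}$ and $s_j=0$ gives (15) with $\lambda=1$. This function is not in $\mathcal H_\beta$ for $\beta<a$. ∎

Recall that a function is *quasidifferentiable* if its directional derivative exists and is a difference of two sublinear functions of the direction [2].

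**Theorem 3.**

*(a) Let $a\in(0,1)$ be rational. The germ of $\Psi_a$ at the origin is not obtainable from continuously differentiable functions of any number of variables and locally Lipschitz quasidifferentiable functions of at most two variables.*

*(b) Take any finite collection of Lipschitz semialgebraic germs, in any numbers of variables. For all rational $a<1$ sufficiently close to 1, the germ of $\Psi_a(r,s,1)$ at the origin is not obtainable from this collection and continuously differentiable functions. The same holds if the collection consists of all germs of finitely many Lipschitz semialgebraic functions on bounded open sets.*

*Proof.* (a) Suppose that such a construction exists, and take directional derivatives of all its ingredients at their base points. Superpositions pass to superpositions. The derivative of the solution of a contraction is the unique solution of the differentiated contraction. Both facts follow from the proof of Lemma 6(a), with $x^j=x^0$.

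The function $\Psi_a$ is its own directional derivative at the origin. So it is obtainable, now at every point, from linear functions and differences of sublinear functions of at most two variables.

Near a point with $z_1\ne0$, such a difference equals $|z_1|\,\varphi(z_2/|z_1|)$, where $\varphi$ is a difference of convex functions on the line. The derivative of $\varphi$ has one-sided limits at every point. Hence every blow-up of $\varphi$ is piecewise affine with at most one break. The same argument applies where $z_2\ne0$.

By Lemma 6(a,b), all the ingredients have type 0 everywhere. Hence so does $\Psi_a$, contrary to Lemma 6(c).

(b) By Theorem 2(b), each of the given functions is a finite superposition of affine functions, perspectives and functions $\Psi_{a_i}$. By Lemma 6, they all have a common type $\beta<1$, as does everything obtainable from them and continuously differentiable functions. Take $a>\beta$. ∎

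**Remark 1.** Theorem 2(b) brings every Lipschitz semialgebraic function within reach of the calculus used in [1], because each ingredient is a difference of convex functions.

For $\hat U$, add to $U$ a large convex quadratic and homogenize. For $\Psi_a$, put $g=K(r^{1+a}+s^{1+a})$. On the open quadrant, the Hessian of $g-rs^a$ has positive diagonal entries and determinant

$$a^2s^{2a-2}\left[K^2(1+a)^2(r/s)^{a-1}+K(1-a^2)(r/s)^a-1\right].$$

This is nonnegative for large $K$. Thus $g$ and $g-G=\max\{g-s,\ g-rs^a\}$ are convex and Lipschitz on $[0,1]^2$, and we can again homogenize.

The resulting Lipschitz convex functions on cones extend convexly to the whole space. Differences of convex functions are closed under superposition [19]. In particular, the functions of two variables allowed in Theorem 3(a) include all locally Lipschitz semialgebraic ones.

**Remark 2.** The equation in Theorem 2(a) and the perspectives in Theorem 2(b) cannot both be dispensed with. An explicit superposition of affine functions and functions $\Psi_a$ is piecewise expressible by radicals. The real root $v(x)$ of $v^5+v=x$ belongs to $\mathcal F(1,5)$ and is not so expressible on any interval.

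**Remark 3.** The statement in Section 1 about finite lists is meant in the sense of Theorem 3(b), that is, for functions given on bounded sets. A finite list of functions $\Psi_a$ on the whole of $E_3$ is excluded directly by Lemma 6. Thus the exponents in Theorem 2(a) must depend on $d$, even for $n=2$.

**Remark 4.** Constraints are covered as well. A nonempty closed semialgebraic set $\Omega\subset Q_n$ is given by $\operatorname{dist}(x,\Omega)\le0$, and this distance has a normal form on $Q_n$.

## REFERENCES

1. V.F. Demyanov, S. Gamidov and T.I. Sivelina. An Algorithm for Minimizing a Certain Class of Quasidifferentiable Functions. WP-83-122, International Institute for Applied Systems Analysis, Laxenburg, 1983.

2. V.F. Demyanov and A.M. Rubinov. On quasidifferentiable functionals. Soviet Math. Dokl., Vol. 21, 1980, pp. 14–17.

3. A.N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR, Vol. 114, 1957, pp. 953–956.

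4. A.G. Vitushkin. On Hilbert's thirteenth problem and related questions. Russian Math. Surveys, Vol. 59, 2004, pp. 11–25.

5. A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. Optimization Methods and Software, Vol. 28, 2013, pp. 1139–1178.

6. L. El Ghaoui, F. Gu, B. Travacca, A. Askari and A. Tsai. Implicit deep learning. SIAM J. Math. Data Sci., Vol. 3, 2021, pp. 930–958.

7. Z. Lai, L.-H. Lim and J. Ren. Pierce–Birkhoff conjecture is false. arXiv:2609.10420, 2026.

8. A. Parusiński. Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup., Vol. 27, 1994, pp. 661–696.

9. J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. Ann. Inst. Fourier, Vol. 47, 1997, pp. 859–884.

10. D.J. Miller. A preparation theorem for Weierstrass systems. Trans. Amer. Math. Soc., Vol. 358, 2006, pp. 4395–4439.

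11. R. Cluckers, G. Comte and F. Loeser. Lipschitz continuity properties for p-adic semi-algebraic and subanalytic functions. Geom. Funct. Anal., Vol. 20, 2010, pp. 68–87.

12. I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. J. Eur. Math. Soc., Vol. 20, 2018, pp. 2717–2767.

13. J. Bochnak, M. Coste and M.-F. Roy. Real Algebraic Geometry. Springer, 1998.

14. K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. Lecture Notes in Math., Vol. 1524, Springer, 1992, pp. 316–322.

15. W. Pawłucki. Lipschitz cell decomposition in o-minimal structures. I. Illinois J. Math., Vol. 52, 2008, pp. 1045–1063.

16. The Stacks Project, Tag 0ASK.

17. A.J. Engler and A. Prestel. Valued Fields. Springer, 2005.

18. G.A. Elliott. On totally ordered groups, and $K_0$. Lecture Notes in Math., Vol. 734, Springer, 1979, pp. 1–49.

19. P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math., Vol. 9, 1959, pp. 707–713.
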